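\documentclass[11pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{An Entropy Law for Non-Monetary Content Distribution in Wireless Broadcast Networks with Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much throughput selfish nodes can obtain on a broadcast channel without money. Nodes hold and want arbitrary sets of files. They may misreport both, or listen without revealing that they exist. We assume that there are $n$ known addresses, that each node owns one of them, that the ratio of transmission cost to waiting cost is at most a known constant $\theta$, that transmissions are public, and that all nodes are served at the same rate. We construct a protocol from which no node gains by deviating, on any instance.

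The performance of the protocol is governed by $\Psi=\min_r|r|(1+\theta D(r))$. Here $r$ ranges over the load vectors that network coding can achieve, $|r|$ is the total load, and $D(r)$ is the relative entropy of the load shares from the uniform distribution on the addresses. As $n\to\infty$, on instances with $n^{o(1)}$ distinct types of nodes, the protocol needs at most $(1+o(1))\Psi$ time per packet. We prove a converse for each such instance in which half of the addresses are vacant, or half belong to nodes that hold nothing and want everything. On average over the assignment of addresses, no protocol with the same incentive property improves on $\Psi$ by more than a constant factor. If the remaining nodes number $o(n)$, none improves on it by more than a factor $1+o(1)$. With no restriction on the instances, the best worst-case ratio to the cooperative optimum is $(1+o(1))\theta\ln n$.
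\end{abstract}

\section{Introduction}
\label{section:introduction}

Wireless devices that are close to each other can complete their downloads by exchanging the data that they already have. Network coding makes this attractive, since a single broadcast can then help nodes with different needs. When the nodes are cooperative and all want all the data, optimal exchanges are well understood \cite{ESS10,MPEGR15}. A selfish node, however, would rather listen than transmit, and a broadcast channel allows it to do so.

Hou, Liu, and Sprintson \cite{HLS12} observed that the cost of waiting can take the place of money in this setting. In their model, each node lacks exactly one file, and nodes contend through backoff timers. For two files and identical nodes with transmission cost $g$ and waiting cost $w$, they find Nash Equilibriums whose throughput is within a factor $1+g/w$ of the optimum. The equilibrium strategies depend on the other nodes, so they also give a rule for learning them from local observations. Their work leads to a basic question. Among all non-monetary protocols that use only local information, and that selfish nodes are willing to follow, which is the fastest?

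Related studies do not answer this question. A truthful non-monetary mechanism for clients with private valuations is given in \cite{HHS13}. In \cite{HHS20}, side information is private, but a server makes all transmissions and charges money. In \cite{HTSS18}, the nodes transmit, but side information is public and money is again used. Mechanisms for data exchange without money \cite{BOY18,BGIKMS24,HPY26} control what each agent receives, which is not possible against a silent listener. The same obstacle is known in the theory of non-excludable public goods \cite{SY99}. We are not aware of an earlier throughput guarantee for non-monetary broadcast exchange with arbitrary private side information, or of a lower bound that covers all such protocols.

In this paper, we keep the costs of \cite{HLS12}, as well as the feature that every round serves every node, and we allow arbitrary side information and demands. We assume that there are $n$ addresses and that $g/w\le\theta$ for every node, where $n$ and $\theta$ are known. We call a protocol \emph{self-enforcing} if following it is a Nash Equilibrium on every instance. For the two-file model of \cite{HLS12}, we find a self-enforcing protocol that is exactly optimal. We then construct one for the general model. Suppose that the nodes can be served by coding with loads $r=(r_1,\dots,r_n)$ per round. If there are $n^{o(1)}$ distinct types of nodes, as is the case with $o(\log n)$ files, the mean length of our rounds is at most
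\[
(1+o(1))\,|r|\,\bigl(1+\theta D(r)\bigr),\qquad\text{where}\quad |r|=\sum_i r_i,\quad D(r)=\sum_i\frac{r_i}{|r|}\ln\frac{nr_i}{|r|}.
\]
With any number of types, the same bound holds with $D+\sqrt{2D}$ in place of $D$. In particular, selfishness is asymptotically free whenever some optimal exchange loads all addresses equally.

We then show that the entropy term is necessary. Suppose that there are $n^{o(1)}$ types, and that all but $o(n)$ addresses are vacant, or that all but $o(n)$ belong to nodes that hold nothing and want everything. On every such instance, averaged over the assignment of addresses, no self-enforcing protocol is faster than ours by more than a factor $1+o(1)$. This includes protocols that keep reputations or punish deviations. It also follows from our bounds that the best worst-case loss is $(1+o(1))\theta\ln n$. Thus, in the worst case, arbitrary coding problems are asymptotically no more expensive than the exchange of two files.

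We borrow several ideas. Deliberate waste as a substitute for payments is studied in \cite{HR08}, although there each agent can be charged separately, while an idle channel delays everyone equally. The harmonic sums in the two-file case are those of the potential of \cite{HM89}, and they also appear in lower bounds for cost sharing \cite{DMRS08}. Our protocol averages the minimizers of a random objective and is analyzed by integration by parts, as is done for the Steiner point in nested convex body chasing \cite{BKLLS20}. The objective combines exponential perturbations \cite{KV05} with a sorted $\ell_1$ norm \cite{SLOPE15}.

We proceed as follows. Section \ref{section:model} describes the model. Section \ref{section:bilateral} solves the case of two files. Section \ref{section:coding} constructs the general protocol, and Section \ref{section:upper} bounds its price of anarchy. Section \ref{section:lower} proves the converse and states the resulting law. Section \ref{section:implementation} considers implementation, and Section \ref{section:conclusion} lists what remains open.

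\section{System Model and Protocol Overview}
\label{section:model}

There is a finite set $X$ of files, each an infinite stream of independent and uniformly random packets. There are $n$ addresses, and every node owns exactly one. The node at address $i$ has a private \emph{type} $\tau_i=(S_i,W_i)$, where $S_i$ is the set of files that it holds and $W_i\subseteq X\setminus S_i$ is the nonempty set of files that it wants. An address may also be \emph{vacant}. We call $\tau=(\tau_1,\dots,\tau_n)$ a \emph{profile}. The nodes of one type form a \emph{class}, and a node of type $(\emptyset,X)$ is called \emph{empty}.

Every node hears every transmission, and there is no encryption. A data packet occupies the channel for one unit of time. Control packets carry no file content and, as in \cite{HLS12}, take no time and cost nothing. Nodes cannot forge data.

Node $i$ pays $g_i\ge0$ for each packet that it transmits and $w_i>0$ for each unit of time. These costs are private, and $\theta_i:=g_i/w_i$ is at most a known constant $\theta>0$. Let $u_i(t)$ be the number of packets that node $i$ has sent by time $t$. Let $d_i(t)$ be the largest $d$ such that it has decoded the first $d$ packets of every file in $W_i$. The node minimizes its expected \emph{average total cost}
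\[
\limsup_{t\to\infty}\frac{g_iu_i(t)+w_it}{d_i(t)}.
\]
This is the cost of \cite{HLS12}, with packets counted in order, so that a node cannot skip part of a file.

Round $j$ delivers the $j$th packet of each file by means of a \emph{code}. A code is a finite list of broadcasts. Each has a sender, a possibly fractional length, and a content of that length that is a function of the packets of the round. A code \emph{serves} $\tau$ if each sender is a node that can compute its broadcast from its files and the earlier broadcasts, and if every node can then decode what it wants. The \emph{load vector} of a code lists the total length sent from each address.

We fix an arbitrary finite library of codes, linear or not, that is closed under changing senders and deleting broadcasts. An example is the set of all codes up to a given size. A profile with at least one node is \emph{feasible} if some code in the library serves it. Nodes may share time between codes and may send dummy packets. Accordingly, $K(\tau)$ denotes the polyhedron of all $r\in\R_+^n$ that vanish on vacant addresses and dominate a convex combination of load vectors of codes that serve $\tau$. We use three facts.
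\begin{itemize}
\item[(K1)] A vector stays in $K(\tau)$ if its load is redistributed in any way within the classes.
\item[(K2)] The possible vectors of class totals depend only on which types are present.
\item[(K3)] A vector stays in $K(\tau)$ if the loads of the empty nodes are set to zero.
\end{itemize}
For (K1) and (K2), give all broadcasts of a class to one node of that type, chosen at random with the desired probabilities. For (K3), note that a broadcast of an empty node is a function of earlier broadcasts, and can be deleted.

A \emph{protocol} tells each node how to act, given its own address, type, and costs, what it has heard, and possibly shared randomness. On a feasible profile, every round must use a code that serves the profile. Rounds may also contain idle time and dummy packets. We assume that the long-run mean length $T(\tau)$ of a round and the mean load vector $r(\tau)$ per round exist, and we take expectations if the protocol is randomized. Then $r(\tau)\in K(\tau)$ and $|r(\tau)|\le T(\tau)$. The per-node throughput is $1/T(\tau)$, and the cost of node $i$ is $w_i(T(\tau)+\theta_ir_i(\tau))$.

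\begin{definition}
A protocol is \emph{self-enforcing} if, for every profile and all costs with $\theta_i\le\theta$, no node can reduce its cost by deviating while the other nodes follow the protocol.
\end{definition}

This is the notion of ex post equilibrium. It is stronger than convergence to an equilibrium, as the next example shows.

\begin{example}
\label{example:silent}
Suppose that $I\ge3$ nodes hold $B$ and want $A$, that $J\ge2$ nodes hold $A$ and want $B$, and that all have costs $g$ and $w$. In the equilibriums of \cite{HLS12}, a round has mean length $2+\frac gw(\frac{I-1}{I}+\frac{J-1}{J})$, and a node of the first group has cost $2w+g+g\frac{J-1}{J}$. Suppose instead that this node stays silent from the start, and that the others settle on the equilibrium for $I-1$ and $J$ nodes. Its cost becomes $2w+g\frac{I-2}{I-1}+g\frac{J-1}{J}$, which is smaller by $g/(I-1)$.
\end{example}

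Our lower bounds apply to all self-enforcing protocols. The protocols that we construct have a simple form, which we call \emph{scheduled}. Each node first announces its type, and a silent address is taken to be vacant. If the announced profile $\sigma$ is infeasible, nothing is sent. Otherwise, $\sigma$ determines an infinite schedule of codes, dummy packets, and idle periods, in which every code serves $\sigma$ and is used infinitely often. Nodes ignore unscheduled transmissions. If a scheduled transmission is missing, they wait for it.

\begin{lemma}
\label{lemma:scheduled}
A scheduled protocol is self-enforcing if
\begin{equation}
\label{eq:ic}
T(\tau)+\theta' r_i(\tau)\le T(\sigma)+\theta' r_i(\sigma)\qquad\text{for all }\theta'\in[0,\theta]
\end{equation}
whenever a feasible $\sigma$ arises from $\tau$ through a false announcement or the silence of node $i$, and every code scheduled for $\sigma$ serves $\tau$.
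\end{lemma}
\begin{IEEEproof}
Let node $i$ deviate, and let $\sigma$ be the announced profile. If $\sigma$ is infeasible, the cost is infinite. Suppose that some scheduled code does not serve $\tau$. The other nodes were truthful, so in each use of this code there is a fixed positive probability that node $i$ cannot compute one of its broadcasts or cannot decode. The rounds are independent. Hence $d_i(t)$ is almost surely bounded, and the cost is infinite. In the remaining case, node $i$ can only delay the schedule and add transmissions of its own. Its cost is then at least $w_i(T(\sigma)+\theta_ir_i(\sigma))$, and either $\sigma=\tau$ or (\ref{eq:ic}) applies.
\end{IEEEproof}

\subsection{Performance Evaluation}

Cooperative nodes need $\OPT(\tau)=\min_{r\in K(\tau)}|r|\ge1$ time per round. As in \cite{HLS12}, we evaluate the equilibrium that the protocol prescribes, and call $T(\tau)/\OPT(\tau)$ its \emph{price of anarchy}. We make no claim about other equilibriums.

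A protocol may favor particular addresses. Our lower bounds therefore concern $\bar T(\tau)$, the average of $T$ over all permutations of the addresses, when every node has $g_i=\theta$ and $w_i=1$. If a protocol treats all addresses alike, then $\bar T=T$.

\begin{definition}
For a nonzero $r\in\R_+^n$ with shares $p=r/|r|$, let $D(r)=\sum_ip_i\ln(np_i)$. The \emph{entropic round length} of a feasible profile is
\[
\Psi(\tau)=\min_{r\in K(\tau)}|r|\,\bigl(1+\theta D(r)\bigr).
\]
\end{definition}

We have $0\le D(r)\le\ln n$, and $D(r)\ge\ln(n/k)$ if $r$ is supported on $k$ addresses. If a set of at most $s<n$ addresses carries a share $y$ of the load, the log-sum inequality gives $D(r)\ge y\ln(ny/s)+(1-y)\ln(1-y)$. Hence
\begin{equation}
\label{eq:mass}
y\le\frac{1+D(r)}{\ln(n/s)}.
\end{equation}
We write $h_j=\sum_{l=1}^j1/l$. In asymptotic statements, $\theta$ is fixed and $n\to\infty$. The files, the library, and the profile may vary with $n$.

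\section{An Optimal Protocol for Bilateral File Exchanges}
\label{section:bilateral}

In this section, only the two types of Example \ref{example:silent} are allowed, and the library contains the uncoded exchange of two packets. Let $\bar T(I,J)$ be the average round length of a self-enforcing protocol when the groups have sizes $I,J\ge1$.

The first group is the only source of $B$, so it sends at least one packet per round. A random member of the group thus has mean load at least $1/I$. If $I\ge2$, this node can stay silent and still decode, because another node of its type is being served. Therefore,
\[
\bar T(I-1,J)\ge\bar T(I,J)+\theta/I,
\]
and the same holds for the second group. We add these inequalities along a path from $(I',J')$ down to $(I,J)$ and use $\bar T(I',J')\ge2$. This gives $\bar T(I,J)\ge T_2(I,J)$, where
\[
T_2(I,J):=2+\theta\max\{h_{I'}-h_I+h_{J'}-h_J:\ I'\ge I,\ J'\ge J,\ I'+J'\le n\}.
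\]

Now consider the scheduled protocol in which the members of each group take turns, and the channel idles until the round has length $T_2(I,J)$. A pair $(I',J')$ that is allowed for $(I,J)$ is also allowed for $(I-1,J)$. So $T_2(I-1,J)\ge T_2(I,J)+\theta/I$, and likewise for $J$. This is (\ref{eq:ic}) for a silent node. A node that announces the wrong type either makes the profile infeasible, or is asked in its turn for a packet that it does not have. By Lemma \ref{lemma:scheduled}, we have proved the following.

\begin{theorem}
\label{theorem:bilateral}
In the two-type model, every self-enforcing protocol has $\bar T(I,J)\ge T_2(I,J)$. One self-enforcing protocol attains equality for all $I,J\ge1$ with $I+J\le n$.
\end{theorem}

For $I=J=1$, the price of anarchy is at least $1+\theta(h_{\lfloor n/2\rfloor}-1)$. Hence, once $n\ge8$, no self-enforcing protocol guarantees the factor $1+\theta$ of \cite{HLS12}. On the other hand, no idle time is needed when $I+J=n$.

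\section{A Protocol for Multiple File Exchanges with Network Coding}
\label{section:coding}

In the general model, a node can hide any part of its side information, and this may change the best code completely. We will make the cost of \emph{every} node a monotone function of the set $K(\tau)$.

For $x\in\R_+^n$, let $x_{(1)}\ge\dots\ge x_{(n)}$ be its sorted entries. The protocol has parameters $\lambda_1\ge\dots\ge\lambda_n>0$ and $\epsilon>0$. Define
\[
\|r\|_\lambda=\sum_j\lambda_jr_{(j)},\qquad \Phi(r,x)=|r|+\theta\bigl(\|r\|_\lambda-x\cdot r\bigr),\qquad G(x)=\min_j\,(\lambda_j-x_{(j)}).
\]
Let $\Omega=\{x\in\R_+^n:G(x)>0\}$. For $x\in\Omega$, the rearrangement inequality gives $x\cdot r\le\|r\|_\lambda$, and so $\Phi(r,x)\ge|r|$.

Fix a feasible $\tau$. Cut $K(\tau)$ into polyhedra according to the order of the coordinates, and let $Q(\tau)$ be the finite set of their vertices. Put
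\[
V_\tau(x)=\min_{q\in Q(\tau)}\Phi(q,x),
\]
and let $q_\tau(x)$ be the first minimizer in some fixed order. The function $V_\tau$ is continuous and piecewise linear. Since $\Phi(\cdot,x)$ is linear on each of the polyhedra,
\begin{equation}
\label{eq:V}
V_\tau(x)=\min_{r\in K(\tau)}\Phi(r,x)\ge|q_\tau(x)|\qquad\text{for }x\in\Omega.
\end{equation}

We use two weights, both of which vanish outside $\Omega$:
\[
\psi(x)=\min\{1,\max\{0,G(x)/\epsilon\}\},\qquad \phi(x)=\psi(x)+\epsilon^{-1}\mathbf 1\{0<G(x)<\epsilon\}.
\]
Let $\xi_1,\dots,\xi_n$ be independent exponential random variables with mean one, and let $Z=\E\psi(\xi)>0$. Our protocol is the scheduled protocol with
\begin{equation}
\label{eq:protocol}
r^*(\tau)=\frac{\E[\psi(\xi)q_\tau(\xi)]}{Z},\qquad T^*(\tau)=\frac{\E[\phi(\xi)V_\tau(\xi)]}{Z}.
\end{equation}
Specifically, for each $q\in Q(\tau)$ we fix a mixture of codes and dummy packets with mean load $q$. The schedule uses it in a fraction $\E[\psi(\xi)\mathbf 1\{q_\tau(\xi)=q\}]/Z$ of the rounds, and never if this fraction is zero. By (\ref{eq:V}), $T^*(\tau)\ge|r^*(\tau)|$, and the difference is idle time.

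We now compute the cost of node $i$. Let $\xi^i$ be $\xi$ with its $i$th entry replaced by zero. For a Lipschitz function $f$ with bounded support in $\R_+^n$, integration by parts in $x_i$ gives
\[
\E[\partial_if(\xi)]=\E[f(\xi)]-\E[f(\xi^i)].
\]
We apply this to $f=\psi V_\tau$. Almost everywhere, $\partial_iV_\tau$ equals $-\theta$ times the $i$th entry of $q_\tau$. Hence
\[
\theta Zr^*_i(\tau)=-\E[(\psi\,\partial_iV_\tau)(\xi)]=\E[(V_\tau\,\partial_i\psi)(\xi)]-\E[(\psi V_\tau)(\xi)]+\E[(\psi V_\tau)(\xi^i)],
\]
and therefore
\begin{equation}
\label{eq:identity}
Z\bigl(T^*(\tau)+\theta r^*_i(\tau)\bigr)=\E\bigl[\psi(\xi^i)V_\tau(\xi^i)\bigr]+\E\bigl[(\phi-\psi+\partial_i\psi)(\xi)\,V_\tau(\xi)\bigr].
\end{equation}
The function $G$ is $1$-Lipschitz in each coordinate. So, almost everywhere,
\[
|\partial_i\psi|\le\epsilon^{-1}\mathbf 1\{0<G<\epsilon\}=\phi-\psi.
\]
Thus $T^*(\tau)+\theta r_i^*(\tau)$ is the integral of $V_\tau$ against a \emph{nonnegative} measure on $\Omega$ that does not depend on $\tau$. The same is true of $T^*(\tau)$ by (\ref{eq:protocol}). By taking convex combinations, it is true of $T^*(\tau)+\theta'r^*_i(\tau)$ for every $\theta'\in[0,\theta]$.

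\begin{theorem}
\label{theorem:ic}
For every $n$ and every choice of the parameters, the protocol (\ref{eq:protocol}) is self-enforcing. Moreover, if any set of nodes announce falsely or stay silent, and all codes of the resulting schedule serve the true profile, then no node has a smaller cost under that schedule than under the truthful one.
\end{theorem}
\begin{IEEEproof}
Let $\sigma$ be the announced profile, and suppose that all its scheduled codes serve $\tau$. Every $q\in Q(\sigma)$ that is used with positive frequency then lies in $K(\tau)$. Since $\psi>0$ on $\Omega$, we have $q_\sigma(x)\in K(\tau)$ for almost every $x\in\Omega$. For these $x$, (\ref{eq:V}) gives
\[
V_\tau(x)\le\Phi(q_\sigma(x),x)=V_\sigma(x).
\]
By continuity, $V_\tau\le V_\sigma$ on all of $\Omega$, including the points with a zero coordinate. Integrating against the measures above gives (\ref{eq:ic}) for every $i$. This proves the second statement, and Lemma \ref{lemma:scheduled} gives the first.
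\end{IEEEproof}

\section{Price of Anarchy for Multiple File Exchanges}
\label{section:upper}

The $j$th largest entry of $\xi$ is close to $\ln(n/j)$, and we choose $\lambda_j$ slightly above this value. In this section and the next,
\[
\epsilon=\frac1{\ln n},\qquad j_0=\lfloor\ln^3n\rfloor,\qquad\alpha=4\ln\ln n,\qquad\lambda_j=\ln\frac nj+2\epsilon+\alpha\mathbf 1\{j\le j_0\}.
\]

\begin{lemma}
\label{lemma:compare}
Let $s>0$, and let $p(x)$ be a probability vector, measurable in $x$, such that $s\,p(x)\in K(\tau)$ and $\|p(x)\|_\lambda$ does not depend on $x$. Let $Y=\xi\cdot p(\xi)$. If $\mathrm{Var}(Y)\le2$ and $\mu\ge\max\{0,\|p\|_\lambda-\E Y\}$, then
\[
T^*(\tau)\le(1+O(\epsilon))\,s\,(1+\theta\mu).
\]
\end{lemma}
\begin{IEEEproof}
We first bound $\delta=\Pr\{G(\xi)<\epsilon\}$. Let $a_j=\epsilon+\alpha\mathbf 1\{j\le j_0\}$. If $G(\xi)<\epsilon$, then for some $j$, at least $j$ entries of $\xi$ exceed $\ln(n/j)+a_j$. The number of such entries is binomial with mean $je^{-a_j}$. By the Chernoff bound, it reaches $j$ with probability at most $\exp(-j(a_j-1+e^{-a_j}))$. We have $\epsilon-1+e^{-\epsilon}\ge\epsilon^2/3$ and $e^{-\alpha}=\epsilon^4$. Hence
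\[
\delta\le\sum_{j\le j_0}(e\epsilon^4)^j+\sum_{j>j_0}e^{-j\epsilon^2/3}=O(\epsilon^4).
\]

Next, $Z\ge1-\delta$ and $|\phi-1|\le\epsilon^{-1}\mathbf 1\{G<\epsilon\}$, so that $\E(\phi-1)^2=O(\epsilon^2)$. We use $s\,p(x)$ as a candidate in (\ref{eq:V}) and obtain
\[
ZT^*(\tau)\le s\,\E\bigl[\phi\,(1+\theta(\|p\|_\lambda-Y))\bigr]\le s(1+\theta\mu)\,\E\phi+s\theta\,\E\bigl[(\phi-1)(\E Y-Y)\bigr].
\]
By the Cauchy--Schwarz inequality, $\E\phi\le1+O(\epsilon)$ and the last expectation is $O(\epsilon)$.
\end{IEEEproof}

\begin{theorem}
\label{theorem:upper}
Let $\tau$ be feasible.
\begin{enumerate}
\item For every $v\in K(\tau)$, we have $T^*(\tau)\le(1+o(1))\,|v|\,\bigl(1+\theta(D(v)+\sqrt{2D(v)})\bigr)$.
\item If $\tau$ has $L=n^{o(1)}$ classes, then $T^*(\tau)\le(1+o(1))\Psi(\tau)$.
\end{enumerate}
The error terms depend only on $n$ and $\theta$, and in the second part also on $L$.
\end{theorem}
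\begin{IEEEproof}
1) Write $D=D(v)$ and take the constant vector $p=v/|v|$. Then $\E Y=1$ and $\mathrm{Var}(Y)\le1$. Let $\Lambda=\sum_jp_{(j)}\ln(n/j)$. For $0<\beta<1$, Jensen's inequality gives
\[
\beta\Lambda-D=\sum_jp_{(j)}\ln\frac{(n/j)^\beta}{np_{(j)}}\le\ln\Bigl(\frac1n\sum_j(n/j)^\beta\Bigr)\le\ln\frac1{1-\beta}.
\]
Choose $\beta=z/(1+z)$ with $z=\sqrt{2D}$, or let $\beta\to0$ if $D=0$. Since $(1+z)\ln(1+z)\le z+z^2/2$, we get $\Lambda\le1+D+\sqrt{2D}$. We apply (\ref{eq:mass}) to the $j_0$ largest entries of $p$ and obtain
\[
\|p\|_\lambda-\E Y\le D+\sqrt{2D}+2\epsilon+\frac{\alpha(1+D)}{\ln(n/j_0)}=D+\sqrt{2D}+o(1)(1+D).
\]
Lemma \ref{lemma:compare}, with $s=|v|$, gives the claim.

2) Let $v$ attain $\Psi(\tau)$, and write $D=D(v)$. Let class $t$ have $k_t$ nodes and a share $y_t$ of the load $v$. We ignore the classes with $y_t=0$. By the log-sum inequality, $\sum_ty_t\ln(ny_t/k_t)\le D$. Put
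\[
\kappa=\lceil L\ln^5n\rceil,\qquad j_t=\min\{k_t,\lceil\kappa y_t\rceil\}\quad(t\ge1).
\]
Let $p(x)$ spread the share $y_t$ equally over the $j_t$ nodes of class $t$ with the largest values of $x_i$. By (K1), $|v|p(x)\in K(\tau)$. The sorted entries of $p(x)$ do not depend on $x$.

We first bound $\|p\|_\lambda$. Let $\zeta$ be the total share of the classes with $k_t<\kappa y_t$. Together they have fewer than $\kappa$ nodes, so $\zeta\le(1+D)/\ln(n/\kappa)$ by (\ref{eq:mass}). In all other classes, $p_i\le1/\kappa$. Hence $\sum_i\max\{0,p_i-1/\kappa\}\le\zeta$. Write
\[
\lambda_j=\ln(n/\kappa)+2\epsilon+c_j,\qquad c_j=\ln(\kappa/j)+\alpha\mathbf 1\{j\le j_0\}.
\]
We have $c_j\le0$ for $j>\kappa$, and $0\le c_j\le\ln\kappa+\alpha$ for $j\le\kappa$. Also, $\sum_{j\le\kappa}c_j\le\kappa+\alpha j_0$. Therefore,
\begin{equation}
\label{eq:norm}
\|p\|_\lambda\le\ln\frac n\kappa+2\epsilon+1+\frac{\alpha j_0}{\kappa}+\zeta(\ln\kappa+\alpha)\le\ln\frac n\kappa+1+o(1)(1+D),
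\end{equation}
where the last step uses $\ln\kappa=o(\ln n)$.

We now bound $Y$. By R\'enyi's representation \cite{Ren53}, the decreasing order statistics of $k$ independent unit exponentials are jointly distributed as $(\sum_{l=i}^k\xi'_l/l)_{i=1}^k$, where the $\xi'_l$ are again independent unit exponentials. The average of the largest $j$ is thus distributed as $\sum_{l=1}^k\xi'_l/\max\{j,l\}$. It has mean $1+h_k-h_j$ and variance at most $2$. The variable $Y$ is a convex combination of independent averages of this kind, so $\mathrm{Var}(Y)\le2$. Since $h_k-h_j\ge\ln\frac{k+1}{j+1}$,
\[
\E Y\ge1+\sum_ty_t\ln\frac{k_t}{\kappa y_t+2}.
\]
Together with (\ref{eq:norm}), this gives
\[
\|p\|_\lambda-\E Y\le\sum_ty_t\ln\frac{ny_t}{k_t}+\sum_ty_t\ln\Bigl(1+\frac2{\kappa y_t}\Bigr)+o(1)(1+D)\le D+\frac{2L}{\kappa}+o(1)(1+D).
\]
As $L/\kappa\to0$, Lemma \ref{lemma:compare} completes the proof.
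\end{IEEEproof}

\begin{example}
Consider the multiple-file model of \cite{HLS12}, with $f\ge2$ files and $n/f$ nodes lacking each file. Split the packet of each file into $f-1$ parts, indexed by the other files. The group that lacks file $t$ broadcasts the sum of the parts with index $t$, and its members take turns. This serves all nodes, with $|v|=f/(f-1)$ and $D(v)=0$. If the library contains this code, then $T^*\le(1+o(1))f/(f-1)$. The protocol of \cite{HLS12} spends two transmissions and two backoff phases in each round.
\end{example}

\section{Lower Bounds for All Self-Enforcing Protocols}
\label{section:lower}

A protocol must idle because an address that appears to be useless may conceal a useful node. The converse therefore needs such addresses.

\begin{definition}
A feasible profile \emph{has spare addresses} if at least $n/2$ addresses are vacant, or if at least $n/2$ belong to empty nodes. The addresses of that kind are called \emph{spare}. The nodes at all other addresses form the \emph{core}.
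\end{definition}

We will fill spare addresses with copies of core nodes and then remove the copies one by one. In contrast to Section \ref{section:bilateral}, the protocol can change its code after each removal. It can, for instance, move the load to a class that has no copies left. The next lemma chooses the removals so that no class runs out too early. We write $\mathbf e_t$ for the $t$th unit vector.

\begin{lemma}
\label{lemma:copies}
Let $n\ge8$ and $\gamma=\ln^2n$. Let $L,b\le n$ and $k_1,\dots,k_L$ be positive integers, and put $\tilde k_t=k_t+\gamma+1$. Let $\mathcal M$ be the set of integer vectors $m\ge\mathbf k=(k_1,\dots,k_L)$ with $|m-\mathbf k|\le b$. Let $\mathcal R\subset\R_+^L\setminus\{0\}$ be compact and convex. Suppose that $U:\mathcal M\to\R_+$ and $R:\mathcal M\to\mathcal R$ satisfy
\begin{equation}
\label{eq:step}
U(m-\mathbf e_t)\ge U(m)+R_t(m)/m_t\qquad\text{whenever }m_t>k_t.
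\end{equation}
Then there is a $\rho\in\mathcal R$ such that
\[
U(\mathbf k)\ge\sum_t\rho_t\ln\frac{b\rho_t}{5e|\rho|\tilde k_t}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\mathcal A=\{a\in\R_+^L:\sum_t\tilde k_t(e^{a_t}-1)\le b/5\}$. This set is compact and convex, and its elements have $a_t\le\ln n$. Fix $a\in\mathcal A$. Let $P=\{t:a_t\ge1\}$ and $\nu=\min_{\rho\in\mathcal R}\sum_{t\in P}a_t\rho_t$. We claim that $U(\mathbf k)\ge\nu$. This is clear if $P$ is empty.

Otherwise, let $M_t=k_t+\lceil\tilde k_t(e^{a_t+1}-1)\rceil$ for $t\in P$, and $M_t=k_t$ for $t\notin P$. For $t\in P$,
\[
M_t-k_t\le\tilde k_te^{a_t+1}\le5\tilde k_t(e^{a_t}-1),
\]
so $M\in\mathcal M$. Define
\[
F_t(j)=\prod_{l=j+1}^{M_t}\Bigl(1+\frac{\gamma}{a_tl}\Bigr),\qquad F(m)=\sum_{t\in P}F_t(m_t).
\]
Start at $m=M$, and repeat the following step while $m_t>k_t$ for all $t\in P$. Since $\sum_{t\in P}a_tR_t(m)\ge\nu$, some $t\in P$ has $a_tR_t(m)\ge\nu F_t(m_t)/F(m)$. Move to $m-\mathbf e_t$. By (\ref{eq:step}), $U$ increases by at least
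\[
\frac{\nu F_t(m_t)}{a_tm_tF(m)}=\frac\nu\gamma\cdot\frac{F(m-\mathbf e_t)-F(m)}{F(m)}\ge\frac\nu\gamma\ln\frac{F(m-\mathbf e_t)}{F(m)}.
\]
The process stops at a vector $m'$ with $m'_s=k_s$ for some $s\in P$. We use $\ln(1+c/l)\ge c/(l+c)$ with $c=\gamma/a_s\le\gamma$ to get
\[
\ln F(m')\ge\frac\gamma{a_s}\sum_{l=k_s+1}^{M_s}\frac1{l+\gamma}\ge\frac\gamma{a_s}\ln\frac{M_s+\gamma+1}{\tilde k_s}\ge\frac\gamma{a_s}(a_s+1)\ge\gamma+\ln n.
\]
Since $F(M)=|P|\le n$, the total increase of $U$ is at least $\nu$. Also, $U(\mathbf k)\ge U(m')$ by (\ref{eq:step}). This proves the claim.

For $\rho\ge0$, we have $\sum_{t\in P}a_t\rho_t\ge\sum_t(a_t-1)\rho_t$. The claim and the minimax theorem therefore give
\[
U(\mathbf k)\ge\max_{a\in\mathcal A}\min_{\rho\in\mathcal R}\sum_t(a_t-1)\rho_t=\min_{\rho\in\mathcal R}\max_{a\in\mathcal A}\sum_t(a_t-1)\rho_t.
\]
Take a minimizing $\rho$ and $a_t=\ln\bigl(1+b\rho_t/(5|\rho|\tilde k_t)\bigr)$. This $a$ lies in $\mathcal A$, and the lemma follows.
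\end{IEEEproof}

\begin{theorem}
\label{theorem:lower}
Let $n\ge8$ and $2/n\le\eta\le1/4$. Let $\tau$ have spare addresses, and let its core have $L$ classes. For any self-enforcing protocol, put $T_1=e^{4\theta\eta}\bar T(\tau)$. There is an $r\in K(\tau)$, supported on the core, such that
\[
|r|\le T_1\qquad\text{and}\qquad\theta|r|\bigl(D(r)-\Delta-\ln(1/\eta)\bigr)\le T_1,
\]
where $\Delta\le2\ln\ln n+4$. If $L\le\sqrt n$, then also $\Delta\le4+o(1)(1+D(r))$.
\end{theorem}
\begin{IEEEproof}
We may assume that $T_1<\infty$. Let $k_t$ be the sizes of the core classes, and let $b=\lfloor\eta n\rfloor\ge\eta n/2$. For $m\in\mathcal M$, turn $m_t-k_t$ spare addresses into nodes of class $t$, for each $t$, and permute all addresses uniformly at random. Let $\bar T(m)$ be the expected round length, and let $R_t(m)$ be the expected total load of class $t$. At least $n/4$ spare addresses remain, and the set of types that are present is the same for all $m$.

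Suppose that $m_t>k_t$, and pick a uniformly random node of class $t$. This node can behave exactly as a spare address would, and it still decodes. Indeed, if spare addresses are vacant, another node of its type is served. If they belong to empty nodes, the broadcasts reveal all files. The profile that the others then face is uniformly distributed with counts $m-\mathbf e_t$, and the deviator is uniformly distributed over its spare addresses. The expected load of the deviator is thus at most $\bar T(m-\mathbf e_t)/(n/4)$. Since the deviation does not pay,
\[
\bar T(m)+\theta R_t(m)/m_t\le(1+4\theta/n)\,\bar T(m-\mathbf e_t).
\]
It follows that $U(m)=\theta^{-1}(1+4\theta/n)^{b-|m-\mathbf k|}\,\bar T(m)$ satisfies (\ref{eq:step}). In particular,
\[
|R(m)|\le\bar T(m)\le\theta U(m)\le\theta U(\mathbf k)\le T_1.
\]

Let $\mathcal R$ be the set of class totals of the vectors in $K(\tau)$ that are supported on the core and have total load at most $T_1$. By (K2) and (K3), $R(m)\in\mathcal R$. Let $\rho$ be given by Lemma \ref{lemma:copies}, and let $r$ spread $\rho_t$ equally over class $t$. Then $r\in K(\tau)$ by (K1), and $|r|\le T_1$. With $y_t=\rho_t/|\rho|$, we have $D(r)=\sum_ty_t\ln(ny_t/k_t)$. The lemma now gives the second inequality, with
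\[
\Delta=\ln(10e)+\sum_ty_t\ln(\tilde k_t/k_t).
\]

Since $\tilde k_t/k_t\le2\gamma$ and $\ln(20e)<4$, we have $\Delta\le2\ln\ln n+4$. Now let $L\le\sqrt n$. The classes with $k_t\ge\gamma+1$ have $\tilde k_t/k_t\le2$. The others contain at most $\sqrt n(\gamma+1)$ nodes, so by (\ref{eq:mass}) their total share is $O((1+D(r))/\ln n)$. Hence $\Delta\le4+O(\ln\ln n/\ln n)(1+D(r))$.
\end{IEEEproof}

The next theorem combines the two directions.

\begin{theorem}[Entropy law]
\label{theorem:main}
Fix $\theta>0$ and let $n\to\infty$. Let $\tau$ have spare addresses and a core of $k$ nodes. Let $\bar T$ belong to any self-enforcing protocol.
\begin{enumerate}
\item If $\tau$ has $n^{o(1)}$ classes, then $T^*(\tau)\le(1+o(1))\Psi(\tau)$ and $\bar T(\tau)\ge c\,\Psi(\tau)$ for large $n$, where $c>0$ depends only on $\theta$. If in addition $k=o(n)$, then $\bar T(\tau)\ge(1-o(1))\Psi(\tau)$.
\item For any number of classes, if $\ln(n/k)/\ln\ln n\to\infty$, then $T^*(\tau)\le(1+o(1))\bar T(\tau)$.
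\item If $k=n^{o(1)}$, then $\bar T(\tau)\ge(1-o(1))\,\theta\ln n\cdot\OPT(\tau)$. Conversely, $T^*\le(1+o(1))\,\theta\ln n\cdot\OPT$ on every feasible profile, with or without spare addresses.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The upper bounds in 1) and 3) follow from Theorem \ref{theorem:upper} and $D\le\ln n$.

For the constant $c$, apply Theorem \ref{theorem:lower} with $\eta=1/4$. For large $n$, we have $\Delta+\ln4\le6+D(r)/2$. So $\theta|r|D(r)\le2T_1+12\theta|r|$, and $\Psi(\tau)\le(3+12\theta)e^\theta\bar T(\tau)$.

In all remaining cases, $k=o(n)$. Apply Theorem \ref{theorem:lower} with $\eta=1/\ln(n/k)$. Then $T_1=(1+o(1))\bar T(\tau)$ and $D(r)\ge\ln(n/k)\to\infty$. Under each of the hypotheses, $\Delta+\ln(1/\eta)=o(D(r))$. Therefore,
\[
\bar T(\tau)\ge(1-o(1))\,\theta|r|D(r)=(1-o(1))\,|r|\bigl(1+\theta(D(r)+\sqrt{2D(r)})\bigr).
\]
The right side is at least $(1-o(1))\Psi(\tau)$, which gives 1). By Theorem \ref{theorem:upper}, it is at least $(1-o(1))T^*(\tau)$, which gives 2). For 3), use $|r|\ge\OPT(\tau)$ and $D(r)\ge(1-o(1))\ln n$.
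\end{IEEEproof}

\section{Implementation Issues}
\label{section:implementation}

The protocol uses one control packet from each node. It does not ask for costs, keeps no accounts, and does not rely on binding promises. Nodes that share a random seed do not need to evaluate the expectations in (\ref{eq:protocol}). They can repeat the following steps instead.
\begin{enumerate}
\item Draw $\xi$, and discard it if $\xi\notin\Omega$. Otherwise, solve the linear program (\ref{eq:V}).
\item With probability $\psi(\xi)$, run one round with mean load $q_\tau(\xi)$, and then idle for $V_\tau(\xi)-|q_\tau(\xi)|$.
\item If $G(\xi)<\epsilon$, idle for a further $V_\tau(\xi)/\epsilon$.
\end{enumerate}
On average, a draw produces $Z$ rounds, load $Zr^*(\tau)$, and time $ZT^*(\tau)$. By the law of large numbers, the long-run averages are those of (\ref{eq:protocol}). The first step requires exact optimization over $K(\tau)$, which may be computationally hard for a general library.

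A simpler choice of parameters suffices if only the worst case matters. For $n\ge3$, take $\epsilon=1$ and $\lambda_j=\lambda:=\ln n+\ln\ln n+1$ for all $j$. Then
\[
\Phi(r,\xi)=\sum_ir_i\bigl(1+\theta(\lambda-\xi_i)\bigr).
\]
In words, node $i$ is given a backoff timer $\theta(\lambda-\xi_i)$ for each packet that it sends, and the nodes use the code that finishes first. Theorem \ref{theorem:ic} still applies. Here $\delta=\Pr\{G(\xi)<1\}\le1/\ln n$ and $\E\phi/Z\le1/(1-\delta)$. Also, $V_\tau\le(1+\theta\lambda)\OPT(\tau)$ on $\Omega$. Hence, on every feasible profile,
\[
\frac{T^*(\tau)}{\OPT(\tau)}\le\frac{\ln n}{\ln n-1}\bigl(1+\theta(\ln n+\ln\ln n+1)\bigr).
\]
These timers differ from those of \cite{HLS12} in two ways. They are drawn publicly, and their density increases exponentially instead of decreasing. Timers of this shape were used in \cite{NB99} to suppress multicast feedback.

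\section{Conclusions}
\label{section:conclusion}

We have given a self-enforcing, non-monetary protocol for broadcast exchange with arbitrary private side information and demands. With $n^{o(1)}$ types, its round length is at most $(1+o(1))\Psi$. This is asymptotically optimal on every such profile that has spare addresses and a core of $o(n)$ nodes. We have also solved the two-file model exactly, and have shown that the best worst-case price of anarchy is $(1+o(1))\theta\ln n$.

Several questions remain. When the core is a constant fraction of the addresses and there are $n^{o(1)}$ types, our general bounds match only up to a constant factor. Without spare addresses, we have no general converse, and Theorem \ref{theorem:bilateral} shows that $\Psi$ need not be a lower bound in the two-type model. Our error terms vanish slowly, at rates such as $\ln\ln n/\ln n$. The protocol does not protect against nodes that use several addresses, or against a coalition that agrees to skip the idle time. Finally, the lower bounds do not cover protocols that encrypt their transmissions or serve nodes at different rates.

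\end{document}
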